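\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}(T)}

\title{Look at the Last Commit:\\ A Short Regret Proof for Risk-Sensitive Abstention in Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one action can be arbitrarily costly, a learner must limit where it explores. Liaw and Plaut proposed an algorithm that explores only near the origin and abstains wherever the data show that acting is harmful, and they proved that its regret is sublinear. We give a one-page proof of their theorem for the same algorithm and parameters. The proof rests on the fact that abstention in a bin is permanent. Once the inputs are fixed, the algorithm therefore reads an initial segment of a fixed list of observations in each bin, and only the noise needs to be concentrated. The test preceding a bin's last commit then bounds the cost of the earlier commits too. The argument needs no reward tape, martingale, population bin means, or case analysis by reward gap. It also lowers the logarithmic factor in dimension $n$ from $(\ln T)^{n+1}$ to $(\ln T)^{(n+1)/2}$ and applies to every input sequence that is independent of the noise.
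\end{abstract}

\section{INTRODUCTION}

Bandit algorithms learn by trying actions, which is dangerous when a single trial can do unlimited damage. \citet{liaw2026} study this danger in a model with two actions. On each input in $\R^n$, the agent may \emph{abstain} and earn zero, or \emph{commit} and earn a reward that is Lipschitz in the input but has no lower bound. Their algorithm covers a ball around the origin by small bins and commits in each bin until a confidence bound shows that the bin is harmful. Their main theorem bounds its expected regret over $T$ i.i.d.\ inputs by $\tilde O(T^{(n+1)/(n+2)})$ plus the expected number of inputs outside the ball.

The algorithm is short, but its analysis uses seven lemmas. It first shows, by an induction on distributions, that the rewards seen in a bin can be replaced by an i.i.d.\ ``reward tape''. It then separates the bins according to their population means, computes how many samples certify a clearly negative bin, and treats the remaining bins by a second argument. This leads us to ask: \textbf{can the regret bound be read directly from the algorithm's stopping rule?}

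It can. We fix the inputs and compare each bin's empirical mean with the reward at every point of the bin. One side of the resulting inequality shows that abstentions in the bin are correct. The other side, used once per bin, bounds the cost of committing.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the main theorem of \citet{liaw2026} in full, using only a subgaussian tail bound, a union bound, a volume count and Cauchy--Schwarz.
\item The same proof halves the exponent of $\ln T$ in the bound.
\item It also covers dependent inputs and worst-case sequences fixed in advance. Liaw and Plaut list non-i.i.d.\ inputs as a direction for future work.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:related} identifies the ideas we borrow. Sections~\ref{sec:model} and~\ref{sec:alg} give the model, the algorithm and the theorem. Section~\ref{sec:sketch} states the two lemmas behind the theorem, and Appendix~\ref{app:proof} contains the whole proof.

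\section{RELATED WORK}\label{sec:related}

The model, the algorithm and the bound \eqref{eq:original} below are due to \citet{liaw2026}, and we know of no other proof of that bound. We also keep their geometric estimates for the trusted region and their treatment of inputs outside it. Our other tools are classical. What we add is the observation that, for this algorithm, they can be applied directly to a fixed input sequence.

\subsection{Bandits with binned contexts}

\textbf{Reduction to i.i.d.\ bandits.} \citet{rigollet2010} and \citet{perchet2013} treat each bin as a stochastic bandit whose arm means are averages under the input distribution. Liaw and Plaut follow this route, using the reward tape of \citet[Section~1.3]{slivkins2019}. Like \citet[Section~3.3]{perchet2013}, we index observations by visits to a bin. However, we never need the observed rewards to be identically distributed.

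\textbf{Separating noise from bias.} Conditioning on the inputs and splitting the error into noise and within-bin variation is standard for partitioning estimates in regression \citep[Chapter~4]{gyorfi2002}. In bandit problems the sampled rounds usually depend on earlier noise, so this split is commonly combined with a martingale inequality; see \citet{dey2026} for a recent example. Here only the number of samples in a bin depends on the noise, and independent sums suffice.

\textbf{More general inputs.} Arbitrary context sequences are well studied for Lipschitz bandits with bounded rewards \citep{slivkins2014}, and \citet{zhao2024} study context distributions with unbounded support. Those guarantees concern other algorithms.

\subsection{Successive elimination}

Within a bin, the algorithm is a form of successive elimination \citep{evendar2006} against an arm of known value. The textbook analysis of that method examines the last round in which an arm survives and then sums over arms by concavity \citep[Section~1.3]{slivkins2019}. We borrow both steps, applying the first to all points of a bin at once. Concentrating the averages that would have been seen had sampling continued is also a familiar device in this literature (e.g., \citealp{altschuler2019}).

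\section{PRELIMINARIES}\label{sec:model}

\paragraph{Actions and rewards.} In round $t=1,\dots,T$, the agent sees $x_t\in\R^n$ and either abstains ($y_t=0$) or commits ($y_t=1$). It then observes $r_t=r(x_t,y_t)+\eta_t$, where $r(x,0)=0$. We write $f(x)=r(x,1)$.

\paragraph{Regularity.} The function $f$ is $L$-Lipschitz in the Euclidean norm for some $L>0$, and it satisfies $f\le 1$ and $f(\mathbf 0)>0$.

\paragraph{Inputs and noise.} The input sequence is independent of the noise sequence. In the \emph{stochastic setting}, the inputs are moreover i.i.d.\ from a distribution $\nu$, and we put $\bar\nu(u)=\Pr_{x\sim\nu}[\|x\|\ge u]$.

The $\eta_t$ are i.i.d., with $\E e^{\lambda\eta_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. Hence there is an absolute constant $c>0$ such that their average $\bar\eta$ over any $k\ge1$ fixed rounds satisfies
\begin{equation}\label{eq:tail}
\Pr[|\bar\eta|>u]\le 2\exp(-cku^2/s^2)\qquad\text{for all $u>0$ and all positive $s\ge\sigma$.}
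\end{equation}
Indeed, Markov's inequality for $e^{\pm\lambda k\bar\eta}$ with $\lambda=u/s^2$ gives $c=1/2$. Liaw and Plaut leave this constant unspecified, and any valid choice works below.

\paragraph{Objective.} The cost of round $t$ is $\Delta_t=\max\{f(x_t),0\}-y_tf(x_t)$, and the regret is $\Reg=\sum_{t=1}^T\Delta_t$. Thus abstaining costs $\max\{f(x_t),0\}\le1$, while committing costs $\max\{-f(x_t),0\}$.

\section{ALGORITHM AND MAIN RESULT}\label{sec:alg}

The algorithm has two parameters, a radius $m>0$ and a width $w>0$. Partition $\R^n$ into cubes of side $w$, called bins. The set $\B$ of \emph{trusted} bins consists of those that meet the ball $\{\|x\|\le m\}$. Define
\[
\ep=L\sqrt n\,w,\qquad \sigma_w=\sqrt{\sigma^2+\ep^2},\qquad
\beta=\sigma_w\sqrt{c^{-1}\ln(2T^4)},\qquad \gamma(k)=\frac{\beta}{\sqrt k},
\]
with $\gamma(0)=\infty$. Algorithm~\ref{alg:main} is the algorithm of Liaw and Plaut in this notation.

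\begin{algorithm}[ht]
\caption{Risk-sensitive abstention \citep{liaw2026}}\label{alg:main}
\begin{algorithmic}
\State $(k_B,\hat\mu_B)\gets(0,0)$ for each $B\in\B$
\For{$t=1,\dots,T$}
  \If{$x_t$ lies in a bin $B\in\B$ and $\hat\mu_B+\gamma(k_B)+\ep\ge0$}
    \State commit; \quad $k_B\gets k_B+1$; \quad $\hat\mu_B\gets\hat\mu_B+(r_t-\hat\mu_B)/k_B$
  \Else
    \State abstain
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $T\ge3$, and run Algorithm~\ref{alg:main} with $w=T^{-1/(n+2)}$ and $m=\ln T$. For every input sequence independent of the noise,
\begin{equation}\label{eq:main}
\E[\Reg]\le C_n\Big(L+\sigma(\ln T)^{\frac{n+1}{2}}\Big)T^{\frac{n+1}{n+2}}
+\sum_{t=1}^T\Pr[\|x_t\|>\ln T]+T^{-2},
\end{equation}
where $C_n$ depends only on $n$. In particular, in the stochastic setting,
\begin{equation}\label{eq:original}
\E[\Reg]\in O\Big((L+\sigma^2)\,T^{\frac{n+1}{n+2}}(\ln T)^{n+1}+T\bar\nu(\ln T)\Big).
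\end{equation}
\end{theorem}

Statement \eqref{eq:original} is the main theorem of \citet{liaw2026}. As in their paper, it is asymptotic in $T$. We obtain it with a constant depending only on $n$ as soon as $(L+\sigma^2)(\ln T)^{n+1}\ge1$.

\section{PROOF SKETCH}\label{sec:sketch}

Condition on $x_1,\dots,x_T$, which leaves the law of the noise unchanged. A \emph{visit} to $B$ is a round with $x_t\in B$, whichever action is taken. The visits to $B$ are now deterministic, and we write $N_B$ for their number. Let $R=m+\sqrt n\,w$.

\begin{lemma}[Pointwise accuracy]\label{lem:accuracy}
Let $\G$ be the event that, throughout the run, every $B\in\B$ with $k_B\ge1$ satisfies
\begin{equation}\label{eq:accuracy}
|\hat\mu_B-f(x)|\le\gamma(k_B)+\ep\qquad\text{for all }x\in B.
\end{equation}
Then $\Pr[\G]\ge1-T^{-3}$.
\end{lemma}

\noindent\emph{Proof idea.} The commits in a bin are its first visits. So at most $T$ noise averages can ever enter the estimates, and each is taken over a fixed set of rounds.

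\begin{lemma}[Regret of one bin]\label{lem:bin}
On $\G$, the visits to any $B\in\B$ cost at most $LR+2\beta\sqrt{N_B}+2\ep N_B$ in total.
\end{lemma}

\noindent\emph{Proof idea.} By \eqref{eq:accuracy}, a failed test shows that $f<0$ on $B$, and a passed test shows that $f\ge-2\gamma(k_B)-2\ep$ on $B$. We use the last test that was passed.

\medskip
Theorem~\ref{thm:main} follows by adding up the bins with Cauchy--Schwarz.

\section{CONCLUSION}

The regret guarantee for cautious abstention follows from the single inequality \eqref{eq:accuracy}. The input distribution matters only through the number of inputs outside the trusted ball. The argument has two limitations.

\paragraph{Inputs cannot react to the agent.} We condition on the whole input sequence, so we need it to be independent of the noise. This holds in the original model, but it excludes an adversary who chooses inputs after seeing earlier actions or rewards.

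\paragraph{The polynomial rate is unchanged.} Our improvement in the rate is logarithmic. The bound is still nearly linear in $T$ when the dimension is large or the inputs are heavy-tailed.

\appendix
\section{PROOF OF MAIN RESULT}\label{app:proof}

As in Section~\ref{sec:sketch}, the inputs are fixed and $N_B$ counts the visits to $B$. A bin has diameter $\sqrt n\,w$, so $f$ varies by at most $\ep$ on it, and all trusted bins lie in the ball of radius $R=m+\sqrt n\,w$ about the origin. Since $f(\mathbf 0)>0$, any commit therefore costs at most $LR$. Comparing volumes with $[-R,R]^n$ gives $M:=|\B|\le(2R/w)^n$.

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
For $B\in\B$ and $1\le k\le N_B$, let $\bar\eta_{B,k}$ be the average noise over the first $k$ visits to $B$. These rounds are fixed, so \eqref{eq:tail} with $s=\sigma_w$ gives $\Pr[|\bar\eta_{B,k}|>\gamma(k)]\le T^{-4}$. There are $\sum_BN_B\le T$ pairs $(B,k)$. Thus, with probability at least $1-T^{-3}$, all of them satisfy $|\bar\eta_{B,k}|\le\gamma(k)$.

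Abstaining leaves $(k_B,\hat\mu_B)$ unchanged, so after one abstention in $B$ the algorithm never commits there again. Its $k_B$ commits so far are therefore the first $k_B$ visits. Hence $\hat\mu_B$ equals $\bar\eta_{B,k_B}$ plus an average of values of $f$ on $B$. That average is within $\ep$ of $f(x)$ for every $x\in B$, which gives \eqref{eq:accuracy}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bin}]
If the algorithm abstains at $x_t\in B$, then $k_B\ge1$ and \eqref{eq:accuracy} gives $f(x_t)\le\hat\mu_B+\gamma(k_B)+\ep<0$. So abstentions in $B$ cost nothing.

The first commit in $B$, if any, costs at most $LR$. Suppose that $k\ge1$ further commits follow. Just before the last one, $k_B=k$ and the test is passed, so \eqref{eq:accuracy} gives
\[
f(x)\ge\hat\mu_B-\gamma(k)-\ep\ge-2\gamma(k)-2\ep\qquad\text{for all }x\in B.
\]
These $k$ commits therefore cost at most $2k\gamma(k)+2\ep k=2\beta\sqrt k+2\ep k$ in total, and $k\le N_B$.
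\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A round outside the trusted bins has $\|x_t\|>m$ and costs at most $1$. By Cauchy--Schwarz, $\sum_B\sqrt{N_B}\le\sqrt{MT}$. So on $\G$, Lemma~\ref{lem:bin} gives
\[
\Reg\le MLR+2\beta\sqrt{MT}+2\ep T+\#\{t:\|x_t\|>m\}.
\]
No round ever costs more than $1+LR$. By Lemma~\ref{lem:accuracy}, the complement of $\G$ thus adds at most $T^{-2}(1+LR)\le T^{-2}+MLR$ to the expected regret. Averaging over the inputs,
\[
\E[\Reg]\le2\big(MLR+\beta\sqrt{MT}+\ep T\big)+\sum_{t=1}^T\Pr[\|x_t\|>m]+T^{-2}.
\]

Now substitute $m=\ln T\ge1$ and $w=T^{-1/(n+2)}$, and let $\lesssim$ hide factors depending only on $n$. We have $R\lesssim m$, $M\lesssim m^nw^{-n}=m^nw^2T$ and $\beta\lesssim(\sigma+Lw)\sqrt m$. Since $wm^{n+1}\lesssim1$,
\[
MLR+\beta\sqrt{MT}+\ep T
\lesssim\Big(Lwm^{n+1}+(\sigma+Lw)m^{\frac{n+1}{2}}+L\Big)wT
\lesssim\Big(L+\sigma m^{\frac{n+1}{2}}\Big)T^{\frac{n+1}{n+2}}.
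\]
This proves \eqref{eq:main}.

Finally, put $A=(L+\sigma^2)m^{n+1}$. As $L>0$, we have $A\ge1$ for all large $T$, and then $L\le A$, $\sigma m^{(n+1)/2}\le\sqrt A\le A$ and $T^{-2}\le A$. In the stochastic setting the sum in \eqref{eq:main} is at most $T\bar\nu(\ln T)$, so \eqref{eq:original} follows.
\end{proof}

\end{document}
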